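\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Necessary and sufficient conditions for scale-free linear global synchronization of discrete-time multi-input agents subject to unknown, possibly shared actuator saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
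This paper determines which discrete-time linear agents admit a scale-free linear time-invariant protocol for global regulated state synchronization with vanishing inputs. The protocol measures the saturated inputs, but it must work for all saturation functions in a class of convex gradients with slope at most one, including saturations shared by several agents. Such a protocol exists if and only if the agent is stabilizable, is detectable, and satisfies a cascade condition: its actuators can be ordered so that the dynamics newly reached by each one has no eigenvalue outside the unit circle, has Jordan blocks of size at most two at roots of unity, and is semisimple elsewhere on the circle. The protocol is explicit and covers the standard saturation. Without sharing, the same conditions remain necessary if there is a single (possibly vector) actuator, or if the agent exceeds these block sizes at no more than one conjugate pair of eigenvalues.
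\end{abstract}

\section{Introduction}
In the synchronization problem for multi-agent systems (MAS), a group of agents has to follow a common trajectory using relative measurements. The actuators of these agents saturate, and the simplest protocols to implement are linear. A basic question is therefore for which agents a linear protocol can achieve synchronization from all initial conditions.

The literature on this question falls into three groups.
\begin{enumerate}
\item For a single system, nonlinear bounded feedback can deal with arbitrary polynomial instability \cite{teel,yss}. Saturated linear state feedback cannot globally stabilize a single-input continuous-time chain of three or more integrators \cite{fuller,sy}.
\item In continuous time, saturated linear feedback does work for double integrators mixed with neutrally stable dynamics \cite{tyan,issues}, for a triple integrator with several inputs \cite{issues}, and for the complex double integrator \cite{chitour}. Chitour \cite{chitour} raises the general existence question and conjectures an answer in terms of Jordan block sizes.
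\item For discrete-time MAS, global consensus by linear protocols was obtained in \cite{ymdj} for neutrally stable and double-integrator agents on undirected graphs.
\end{enumerate}

Liu, Saberi, Stoorvogel and their coauthors developed \emph{scale-free} protocols, whose design uses neither the graph nor the number of agents. Their nonlinear protocols apply to all stabilizable, detectable, at most weakly unstable agents \cite{ijrnc}. Their linear protocols cover mixtures of neutrally stable dynamics and double integrators in continuous time \cite{observer}. In discrete time they cover neutrally stable agents \cite{ijrnc} and double integrators \cite{source}. In \cite{source}, double integrators are regarded as the only significant polynomially unstable class within reach.

We give an exact solvability condition for the protocol class of \cite{source}, for discrete-time agents of any order and with any number of inputs, when the saturation is unknown to the designer.
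\begin{enumerate}
\item Theorem \ref{thm1} gives an explicit linear protocol for every stabilizable and detectable agent that satisfies a \emph{cascade condition}. This includes agents with repeated oscillatory modes at roots of unity and agents with arbitrarily large Jordan blocks. The protocol works for every saturation function in the sense of Definition \ref{defsat}, in particular for the standard one.
\item Theorem \ref{thm2} shows that for every other agent there is no linear protocol, of any order, that works for all convex constraint sets shared among agents.
\item Theorem \ref{thm3} treats saturations that are unknown but not shared. The cascade condition is then necessary at each eigenvalue separately. This gives the same exact answer for agents with one vector actuator, and for agents whose only defective unit-circle eigenvalues are one conjugate pair or one real number, such as integrator chains.
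\end{enumerate}
The answer thus depends on where the actuators enter and on the arithmetic of the eigenvalues. Our necessity results do not concern protocols tuned to one known saturation function.

The network observer used below is that of \cite{source}. The inequality in Lemma \ref{lem1} is the one behind the O'Shea--Zames--Falb multipliers \cite{zf,wb}. The scalar periodic solution in Lemma \ref{lem3} follows Seiler and Carrasco \cite{sc}. The separation argument in Lemma \ref{lem6} adapts the duality of \cite{zch} and the lifting of Kharitenko and Scherer \cite{ks}. These three works analyze a given stable scalar loop. Here we have to exclude all controllers for a multi-input plant with poles on the unit circle. The main steps for this are Lemmas \ref{lem5} and \ref{lem7}, which extract an ordering of the actuators from an arbitrary successful protocol.

\subsection*{Graphs and notation}
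A weighted directed graph on $\{1,\ldots,N\}$ is given by weights $a_{ij}\geq0$ with $a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. The in-degree of $i$ is $d_{\rm in}(i)=\sum_ja_{ij}$, and the Laplacian is $L=\diag\{d_{\rm in}(i)\}-[a_{ij}]$.

For a rational function $h$ we write $\ord_\lambda h=r$ if $(z-\lambda)^rh(z)$ has a finite nonzero limit at $\lambda$, and we put $\ord_\lambda0=-\infty$. The order of a rational matrix is the largest order of its entries. A rational matrix is \emph{stable} if it is proper and all its poles lie in $|z|<1$. The Euclidean norm is $|\cdot|$ and the imaginary unit is $\ii$.

\section{System description and problem formulation}
We study $N$ identical agents, each with $m$ actuators:
\begin{equation}\label{agent}
\begin{cases}
x_i(t+1)=Ax_i(t)+\sum_{k=1}^mB_ks_{ik}(t),\\
y_i(t)=Cx_i(t),
\end{cases}
\end{equation}
where $x_i\in\R^n$. Actuator $k$ of agent $i$ receives the command $u_{ik}\in\R^{p_k}$ and delivers $s_{ik}\in\R^{p_k}$. We put $B=(B_1\ \cdots\ B_m)$. The vectors $u_i,s_i$ stack these signals over $k$, and $u^k,s^k\in\R^{Np_k}$ stack them over $i$. The saturation is
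\begin{equation}\label{sat}
s^k(t)=\sigma_k(u^k(t)),\qquad k=1,\ldots,m,
\end{equation}
where each $\sigma_k$ belongs to the following class.

\begin{definition}\label{defsat}
A map $\sigma:\R^r\to\R^r$ is a \emph{saturation function} if it is the gradient of a convex function, is Lipschitz with constant one, satisfies $\sigma(0)=0$, and is differentiable at $0$ with nonsingular Jacobian. The saturation \eqref{sat} is \emph{unshared} if $s_{ik}$ depends only on $u_{ik}$.
\end{definition}

\begin{remark}
The class contains the componentwise standard saturation of \cite{source} with any levels, the componentwise $\tanh$, and the identity. It also contains the projection onto any closed convex set with $0$ in its interior. A set that is not a product over the agents models actuators that draw on a common supply. It also models a vehicle whose axes are copies of \eqref{agent} and whose thrust vector is limited.
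\end{remark}

The reference trajectory comes from the exosystem
\begin{equation}\label{exo}
x_r(t+1)=Ax_r(t),\qquad y_r(t)=Cx_r(t).
\end{equation}
The agents in a nonempty set $\mathcal S$ measure $y_i-y_r$. Let $\iota_i=1$ for $i\in\mathcal S$ and $\iota_i=0$ otherwise, and let $\bar L=[\bar\ell_{ij}]=L+\diag\{\iota_i\}$. Agent $i$ knows $\iota_i$ and a bound $\bar D_{\rm in}(i)\geq d_{\rm in}(i)$. With $\kappa_i=1/(2+\bar D_{\rm in}(i))$, it receives
\begin{equation}\label{info}
\bar\zeta_i=\kappa_i\sum_{j=1}^N\bar\ell_{ij}(y_j-y_r),\quad
\hat\zeta_i=\kappa_i\sum_{j=1}^Na_{ij}(\xi_i-\xi_j),
\end{equation}
where $\xi_j$ is produced by the protocol of agent $j$.

\begin{definition}
$\mathbb G_{\mathcal S}^N$ is the set of graphs on $N$ nodes in which every node can be reached from $\mathcal S$ along a directed path.
\end{definition}

For these graphs, $\bar D=I-\diag\{\kappa_i\}\bar L$ is Schur stable \cite{source}. Indeed, it is nonnegative, its row sums are at most one, and they are less than one on $\mathcal S$.

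\begin{problem}\label{prob1}
The \textbf{scalable global regulated state synchronization problem with unknown saturation} is to find a linear protocol
\begin{equation}\label{form}
\begin{cases}
x_{c,i}(t+1)=A_{c,i}x_{c,i}(t)+B_{c,i}s_i(t)\\
\hspace{2.2cm}+\,C_{c,i}\bar\zeta_i(t)+D_{c,i}\hat\zeta_i(t),\\
u_i(t)=K_{c,i}x_{c,i}(t),
\end{cases}
\end{equation}
with $\xi_i$ a linear function of $(x_{c,i},s_i)$ and with all matrices depending only on the agent model and on $(\iota_i,\kappa_i)$, such that
\begin{equation}\label{goal}
x_i(t)-x_r(t)\to0,\qquad u_i(t)\to0\qquad(i=1,\ldots,N)
\end{equation}
for every $N$, every $\mathcal S$, every graph in $\mathbb G_{\mathcal S}^N$, all saturation functions $\sigma_1,\ldots,\sigma_m$, and all initial conditions of the agents, the exosystem and the protocols.
\end{problem}

\begin{problem}\label{prob2}
This is Problem \ref{prob1} with \eqref{goal} required only for unshared saturations.
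\end{problem}

If $B$ has full column rank, the second limit in \eqref{goal} follows from the first by Lemma \ref{lem1} below.

To state the solvability condition, define for $|\lambda|\geq1$
\[
\tau(\lambda)=\begin{cases}
2,&\lambda\text{ is a root of unity},\\
1,&|\lambda|=1\text{ and }\lambda\text{ is not a root of unity},\\
0,&|\lambda|>1.
\end{cases}
\]

\begin{definition}\label{defcascade}
Given a numbering of the actuators, let $\cR_0=\{0\}$ and let $\cR_k$ be the controllable subspace of $(A,(B_1\ \cdots\ B_k))$. Let $A_k$ be the map induced by $A$ on $\cR_k/\cR_{k-1}$. The numbering is \emph{admissible at $\lambda$} if no $A_k$ has a Jordan block at $\lambda$ of size larger than $\tau(\lambda)$. The agent satisfies the \emph{cascade condition} if one numbering is admissible at all $\lambda$ with $|\lambda|\geq1$.
\end{definition}

\section{Scale-free protocol design}
Let $(A,B)$ be stabilizable, let $(C,A)$ be detectable, and number the actuators as in the cascade condition. Then $A$ has no eigenvalue outside the unit circle. The design takes three steps.

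\emph{Step 1.} Choose $q\geq1$ such that $\lambda^q=1$ for every eigenvalue $\lambda$ of $A$ that is a root of unity. Let $\Lambda$ be the set consisting of $1$ and the unit-circle eigenvalues of $A$, and let $\nu$ be its cardinality. Define the real monic polynomials
\begin{gather*}
\phi(z)=\prod_{\lambda\in\Lambda}(z-\lambda),\\
\rho(z)=(z^q-1)\phi(z),\qquad
\hat\rho(z)=\tfrac1\nu z^{q+1}\phi'(z).
\end{gather*}
By the Gauss--Lucas theorem the roots of $\phi'$ lie in the convex hull of $\Lambda$. They are not in $\Lambda$, so $\hat\rho$ is Schur stable. Let $(\mathsf A,\mathsf b)$ be a controllable single-input pair with characteristic polynomial $\rho$. Choose $\mathsf k$ so that $\mathsf A-\mathsf b\mathsf k$ has characteristic polynomial $\hat\rho$.

\emph{Step 2.} Split $\R^n$ into the spectral subspaces $\mathcal X_u$ and $\mathcal X_s$ of $A$ for $|\lambda|=1$ and $|\lambda|<1$. Stabilizability gives $\mathcal X_u\subset\cR_m$. A basis of $\mathcal X_u$ adapted to the subspaces $\cR_k\cap\mathcal X_u$ gives blocks of coordinates $T_1x,\ldots,T_mx$, possibly empty, with
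\begin{multline}\label{tri}
T_kx_i(t+1)=\bar A_kT_kx_i(t)+\bar B_ks_{ik}(t)\\
+\sum_{l>k}\big(\bar A_{kl}T_lx_i(t)+\bar B_{kl}s_{il}(t)\big).
\end{multline}
The pair $(\bar A_k,\bar B_k)$ is controllable, and $\bar A_k$ is the unit-circle part of $A_k$. The cascade condition therefore gives $\rho(\bar A_k)=0$.

\emph{Step 3.} Put $\tilde A_k=\mathsf A\otimes I_{p_k}$, $\tilde B_k=\mathsf b\otimes I_{p_k}$ and $\tilde K_k=\mathsf k\otimes I_{p_k}$. The equations
\[
\Pi_k\tilde A_k^j\tilde B_k=\bar A_k^j\bar B_k,\qquad 0\leq j<q+\nu,
\]
define a unique matrix $\Pi_k$. Since $\rho(\bar A_k)=0$, it satisfies
\begin{equation}\label{intertwine}
\Pi_k\tilde A_k=\bar A_k\Pi_k,\qquad\Pi_k\tilde B_k=\bar B_k.
\end{equation}
By controllability, $\Pi_k$ has a right inverse $\Pi_k^\dagger$.

\begin{tcolorbox}[breakable,colback=white]
Choose $F$ such that $A-FC$ is Schur stable. Agent $i$ sends $\xi_i=(\chi_i,s_i)$, and $\hat\zeta_i=(\hat\zeta_{i1},\hat\zeta_{i2})$ is partitioned accordingly. Writing $v^+$ for $v(t+1)$, the protocol is
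\begin{equation}\label{protocol}
\begin{aligned}
\hat x_i^+&=(A-FC)\hat x_i+F\bar\zeta_i\\
&\qquad+B(\hat\zeta_{i2}+\kappa_i\iota_is_i),\\
\chi_i^+&=A\chi_i+Bs_i\\
&\qquad+A(\hat x_i-\hat\zeta_{i1}-\kappa_i\iota_i\chi_i),\\
\eta_{ik}^+&=\tilde A_kw_{ik}+\tilde B_ks_{ik},\\
u_{ik}&=-\tilde K_kw_{ik},
\end{aligned}
\end{equation}
for $k=1,\ldots,m$, where
\[
w_{ik}=\eta_{ik}+\Pi_k^\dagger(T_k\chi_i-\Pi_k\eta_{ik}).
\]
\end{tcolorbox}

\begin{remark}
For the double integrator we have $q=\nu=1$ and $\hat\rho(z)=z^2$. Then \eqref{protocol} reduces to the protocol of \cite{source} with $(k_1,k_2)=(1,2)$. For full-state coupling, $\hat x_i$ can be replaced by $\bar\zeta_i$.
\end{remark}

\begin{theorem}\label{thm1}
Consider the MAS \eqref{agent}, \eqref{sat} with exosystem \eqref{exo} and communication \eqref{info}. Suppose that $(A,B)$ is stabilizable, $(C,A)$ is detectable and the cascade condition holds.

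Then the protocol \eqref{protocol} solves Problem \ref{prob1}, and hence Problem \ref{prob2}. Along each trajectory the convergence in \eqref{goal} is exponential.
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{lem1}
Let $\sigma$ be a saturation function. There is a function $\Psi\geq0$ such that, for all $u,v$,
\begin{equation}\label{psi}
\Psi(u)-\Psi(v)\leq\sigma(u)\T\big[(u-\sigma(u))-(v-\sigma(v))\big].
\end{equation}
Moreover, $\sigma(u(t))\to0$ implies $u(t)\to0$.
\end{lemma}

\begin{proof}
Write $\sigma=\nabla W$ with $W(0)=0$. A convex function with $1$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov}
\[
W(v)\geq W(u)+\sigma(u)\T(v-u)+\tfrac12|\sigma(v)-\sigma(u)|^2.
\]
For $\Psi=W-\frac12|\sigma|^2$ this rearranges to \eqref{psi}, and $u=0$ gives $\Psi\geq0$.

The Jacobian $\sigma'(0)$ is symmetric with $0<\sigma'(0)\leq I$. Hence there are $c,\eps>0$ with $v\T\sigma(v)\geq c|v|^2$ for $|v|\leq\eps$. By convexity, $v\T\sigma(v)/|v|$ is nondecreasing along rays. Thus $|\sigma(v)|\geq c\min\{|v|,\eps\}$ for all $v$.
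\end{proof}

\begin{lemma}\label{lem2}
Let $\sigma$ be a saturation function on $\R^r$ and let $f(t)$ decay exponentially. Then every solution of
\[
w^+=(\mathsf A\otimes I_r)w+(\mathsf b\otimes I_r)\sigma(u)+f,\quad
u=-(\mathsf k\otimes I_r)w
\]
decays exponentially.
\end{lemma}

\begin{proof}
Put $s=\sigma(u)$ and $d=u-s$, and let $z$ act as the forward shift. Since $\hat\rho=\rho+\mathsf k\adj(zI-\mathsf A)\mathsf b$, we have $\rho(z)d=-\hat\rho(z)s$ up to an exponentially decaying term. So for $t\geq q$ the sequence $v(t)=d(t)-d(t-q)$ satisfies
\[
\phi(z)v=-\tfrac1\nu z\phi'(z)s+f_1
\]
with $f_1$ exponentially decaying.

There is a real exponentially decaying $f_2$ with $\phi(z)f_2=f_1$, because for $|\lambda|=1$ the operator $z-\lambda$ is inverted on such sequences by $-\sum_{j\geq0}\lambda^{-j-1}z^j$. For $\lambda\in\Lambda$ define complex vectors by
\[
\theta_\lambda(t)=\lambda\theta_\lambda(t-1)+s(t).
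\]
Then $\phi(z)\sum_\lambda\theta_\lambda=z\phi'(z)s$. Hence $v+\frac1\nu\sum_\lambda\theta_\lambda-f_2$ is annihilated by $\phi(z)$, so it is a combination of the sequences $\lambda^t$. We absorb it into the initial values of the $\theta_\lambda$ and get
\begin{equation}\label{key}
d(t)-d(t-q)=-\frac1\nu\sum_{\lambda\in\Lambda}\theta_\lambda(t)+f_2(t),\qquad t\geq q.
\end{equation}

Consider the nonnegative function
\[
V(t)=\sum_{j=0}^{q-1}\Psi(u(t-j))+\frac1{2\nu}\sum_{\lambda\in\Lambda}|\theta_\lambda(t)|^2.
\]
From $|\theta_\lambda(t-1)|=|\theta_\lambda(t)-s(t)|$ we obtain
\[
|\theta_\lambda(t)|^2-|\theta_\lambda(t-1)|^2=2\re s(t)\T\theta_\lambda(t)-|s(t)|^2.
\]
Apply \eqref{psi} to $u(t)$ and $u(t-q)$ and use \eqref{key}. This gives
\begin{align*}
V(t)-V(t-1)&\leq s(t)\T f_2(t)-\tfrac12|s(t)|^2\\
&\leq|f_2(t)|^2-\tfrac14|s(t)|^2.
\end{align*}
Thus $s\in\ell_2$. By Lemma \ref{lem1}, $u\to0$, and so $d\to0$. Since
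\[
w^+=((\mathsf A-\mathsf b\mathsf k)\otimes I_r)w-(\mathsf b\otimes I_r)d+f,
\]
we conclude that $w\to0$.

This conclusion applies in particular to $f=0$ and the saturation function $v\mapsto\sigma'(0)v$. So the linearization at the origin is Schur stable. In a suitable norm, the original solution then satisfies $\|w(t+1)\|\leq\gamma\|w(t)\|+\|f(t)\|$ for some $\gamma<1$ and all large $t$. Hence it decays exponentially.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\tilde x_i=x_i-x_r$ and stack over the agents. Put $e=\tilde x-\chi$ and $\bar e=((I-\bar D)\otimes I)\tilde x-\hat x$. The first two equations of \eqref{protocol} give
\begin{align*}
\bar e^+&=(I\otimes(A-FC))\bar e,\\
e^+&=(\bar D\otimes A)e+(I\otimes A)\bar e.
\end{align*}
Both $A-FC$ and $\bar D\otimes A$ are Schur stable. So $e$ decays exponentially, whatever the inputs are.

We have $\Pi_kw_{ik}=T_k\chi_i$. By \eqref{intertwine}, it follows that $\Pi_k\eta_{ik}^+=\bar A_kT_k\chi_i+\bar B_ks_{ik}$. Therefore
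\begin{equation}\label{weq}
\begin{aligned}
w_{ik}^+&=\tilde A_kw_{ik}+\tilde B_ks_{ik}+f_{ik},\\
f_{ik}&=\Pi_k^\dagger\big(T_k\chi_i^+-\bar A_kT_k\chi_i-\bar B_ks_{ik}\big).
\end{aligned}
\end{equation}
Equation \eqref{tri} also holds for $\tilde x_i$. Hence $f_{ik}$ is a linear function of $e_i$, $e_i^+$, and the signals $T_l\tilde x_i$, $s_{il}$ with $l>k$.

We show for $k=m,m-1,\ldots,1$ that $T_k\tilde x_i$, $u_{ik}$ and $s_{ik}$ decay exponentially for all $i$. If this holds for all $l>k$, then $f_{ik}$ decays exponentially. Stack \eqref{weq} over $i$ and permute the coordinates. The result is the system of Lemma \ref{lem2} with $r=Np_k$ and $\sigma=\sigma_k$. So $w_{ik}$ decays exponentially, and so do $u_{ik}$, $s_{ik}$ and $T_k\tilde x_i=\Pi_kw_{ik}+T_ke_i$.

Finally, the component of $\tilde x_i$ in $\mathcal X_s$ is the state of a Schur stable system driven by $s_i$. It decays exponentially as well.
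\end{proof}

\begin{remark}
Let $g$ be the Schur stable factor of the characteristic polynomial of $A$. A numbering is admissible at all $\lambda$ exactly when
\[
\im g(A)\rho(A)B_k\subset\cR_{k-1},\qquad k=1,\ldots,m.
\]
This inclusion stays true when $\cR_{k-1}$ grows. So one may pick at each step any remaining actuator that passes the test. Given $\rho$, at most $m(m+1)/2$ rank tests decide the cascade condition.
\end{remark}

\section{Necessity of the solvability conditions}

\begin{theorem}\label{thm2}
Consider the MAS \eqref{agent}, \eqref{sat} with exosystem \eqref{exo} and communication \eqref{info}. Problem \ref{prob1} is solvable if and only if $(A,B)$ is stabilizable, $(C,A)$ is detectable and the cascade condition holds.

These conditions remain necessary if \eqref{goal} is required only when every $\sigma_k$ is the projection onto a symmetric closed convex set with $0$ in its interior, the whole space included.
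\end{theorem}

\begin{theorem}\label{thm3}
If Problem \ref{prob2} is solvable, then $(A,B)$ is stabilizable, $(C,A)$ is detectable, and for each $\lambda$ with $|\lambda|\geq1$ some numbering is admissible at $\lambda$.

In particular, the conditions of Theorem \ref{thm2} are necessary and sufficient for Problem \ref{prob2} in each of the following cases:
\begin{enumerate}
\item $m=1$, with $p_1$ arbitrary;
\item $A$ has Jordan blocks larger than $\tau(\lambda)$ at no more than one pair $\{\lambda,\bar\lambda\}$ with $|\lambda|\geq1$, where $\lambda=\bar\lambda$ is allowed.
\end{enumerate}
\end{theorem}

\subsection{Oscillations of the closed-loop system}
Suppose that a protocol \eqref{form} meets the requirement of either theorem. Take the graph without edges, with all agents in $\mathcal S$, equal $\kappa_i$, and $x_r=0$. Put $d_i=u_i-s_i$. Each agent together with its protocol is then a copy of one linear system
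\[
\omega_i^+=\mathcal A\omega_i-\mathcal Bd_i,\qquad u_i=\mathcal K\omega_i,\qquad x_i=\mathcal E\omega_i,
\]
where $\mathcal A$ is the closed-loop matrix without saturation.

When all $\sigma_k$ are the identity we have $d_i=0$. So \eqref{goal} gives $\mathcal K\mathcal A^t\to0$ and $\mathcal E\mathcal A^t\to0$. An uncontrollable mode with $|\lambda|\geq1$ would violate this, and so would an unobservable one with $x_{c,i}(0)=0$. Thus $(A,B)$ is stabilizable and $(C,A)$ is detectable. Moreover,
\[
S(z)=I+\mathcal K(zI-\mathcal A)^{-1}\mathcal B,\quad
X(z)=\mathcal E(zI-\mathcal A)^{-1}\mathcal B
\]
are stable. The transfer matrices from $d_i$ to $s_i$ and to $x_i$ are $-S$ and $-X$, so that
\begin{equation}\label{XS}
X(z)=(zI-A)^{-1}BS(z).
\end{equation}

An \emph{oscillation} of $S$ is a family of signals
\[
d_i(t)=\re(\hat d_iz_i^t),\quad s_i(t)=\re(\hat s_iz_i^t),\quad\hat s_i=-S(z_i)\hat d_i,
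\]
for $i=1,\ldots,N$, with $|z_i|=1$, such that $s\not\equiv0$ and $s^k(t)=\sigma_k(s^k(t)+d^k(t))$ for all $k$ and $t$. The observable part of $(\mathcal K,\mathcal A)$ is Schur stable. Starting it in steady state turns any oscillation into a trajectory of the MAS. On that trajectory $s$ does not tend to zero, contrary to \eqref{goal}. Hence $S$ has one of the following properties:
\begin{itemize}
\item[(P)] In Theorem \ref{thm2}: for no $N$ is there an oscillation in which the $\sigma_k$ are projections onto symmetric closed convex sets with $0$ in their interior.
\item[(U)] In Theorem \ref{thm3}: there is no oscillation with $N=1$, for any saturation functions.
\end{itemize}

Both properties pass to the principal submatrix $S_{\cJ}$ belonging to any nonempty set $\cJ$ of actuators: take $d^k=0$ and $\sigma_k$ the identity for $k\notin\cJ$. Both are invariant under orthogonal changes of coordinates within each actuator.

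In Lemmas \ref{lem3}--\ref{lem7}, $S$ is any stable real rational matrix with $S(\infty)=I$, partitioned into actuators, and
\[
H=S^{-1}.
\]
We call the scalar input components \emph{channels} and index them by $\alpha,\beta$. Both classes of saturations are closed under Cartesian products, so we may choose a saturation for each channel separately.

\begin{lemma}\label{lem3}
Assume (P) or (U). Let $|z|=1$ and $\Gamma=\diag\{\gamma_\alpha\}$. Then $\det(S(z)+\Gamma)\neq0$ in each of the following cases:
\begin{enumerate}
\item[(a)] all $\gamma_\alpha$ are positive;
\item[(b)] $z^Q=1$ for an integer $Q\geq1$, one $\gamma_\alpha$ is a nonzero complex number with $|\arg\gamma_\alpha|<\pi/(4Q)$, and the others are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Otherwise there is $\hat d\neq0$ with $\hat s=-S(z)\hat d=\Gamma\hat d$. We construct an oscillation. Channels with $\hat d_\alpha=0$ are left unsaturated.

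Under (P), let two agents carry the real and imaginary parts of $\hat dz^t$. Channel $\alpha$ then carries $\hat s_\alpha z^t$ and $\hat d_\alpha z^t$ in $\mathbb C=\R^2$. If $\gamma_\alpha>0$, project onto the disc of radius $|\hat s_\alpha|$. In the exceptional channel of (b), project onto the regular $4Q$-gon centered at $0$ with a vertex at $\hat s_\alpha$. Every $\hat s_\alpha z^t$ is a vertex, and the normal cone there has half-angle $\pi/(4Q)$. In both cases $\hat d_\alpha z^t$ is normal to the set at $\hat s_\alpha z^t$, so we have an oscillation.

Under (U), multiply $\hat d$ by a unimodular constant so that $\re\hat s\neq0$. If there is an exceptional channel with $\hat s_\alpha\neq0$, do this by making $\arg\hat s_\alpha=\pi/(4Q)$. In the other channels use $v\mapsto\gamma_\alpha v/(1+\gamma_\alpha)$. In the exceptional channel,
\[
s(t)=|\hat s_\alpha|\cos(\psi_0+\vartheta t),\quad
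d(t)=|\hat d_\alpha|\cos(\psi_1+\vartheta t),
\]
with $\psi_0,\psi_1\in(0,\frac\pi{2Q})$ and $\vartheta\in\frac{2\pi}Q\mathbb Z$. For $\psi\in(0,\frac\pi{2Q})$ the numbers $\cos(\psi+\pi l/Q)$, $0\leq l<2Q$, are distinct and nonzero. So their signs and their order do not depend on $\psi$. The origin and the points $\pm(s(t)+d(t),s(t))$ therefore lie on an odd piecewise linear graph with slopes in $(0,1)$. Extended by constants, this is a saturation function, and again we have an oscillation.
\end{proof}

\begin{lemma}\label{lem4}
Assume (P) or (U). Then $H$ has no poles in $|z|>1$. Let $\alpha$ be a channel, let $\cI\not\ni\alpha$ be a possibly empty set of channels, and let $\Gamma_{\cI}$ be a positive diagonal matrix. Put
\begin{equation}\label{h}
h=H_{\alpha\alpha}-H_{\alpha\cI}(\Gamma_{\cI}^{-1}+H_{\cI\cI})^{-1}H_{\cI\alpha}.
\end{equation}
For $|\lambda|=1$ we have $\ord_\lambda h\leq\tau(\lambda)$, and there is $c\geq0$ with
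\begin{equation}\label{expansion}
h(\lambda e^{\ii\delta})=-c\,\delta^{-2}+O(|\delta|^{-1})\qquad(\delta\to0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be positive diagonal. For $\varkappa\geq1$, the function $\det(S+\varkappa\Gamma)$ is analytic on $|z|\geq1$, including $\infty$. It has no zeros on the circle by Lemma \ref{lem3}(a), and none in $|z|\geq1$ when $\varkappa$ is large. By the argument principle, $\det(S+\Gamma)\neq0$ in $|z|\geq1$. By Hurwitz's theorem, $\det(S+\Gamma)\neq0$ in $|z|>1$ for every nonnegative diagonal $\Gamma$, since the value at $\infty$ is nonzero. The choice $\Gamma=0$ proves the first claim.

Now let $\Gamma$ equal $\Gamma_{\cI}$ on $\cI$, $\gamma>0$ at $\alpha$, and zero elsewhere. Then $S+\Gamma=S(I+H\Gamma)$ and
\begin{equation}\label{factor}
\det(I+H\Gamma)=\det(I+H_{\cI\cI}\Gamma_{\cI})\,(1+\gamma h).
\end{equation}
Thus $1+\gamma h\neq0$ in $|z|>1$. Suppose that $h(\lambda e^\zeta)=c\zeta^{-r}(1+O(\zeta))$ with $c\neq0$ and $r\geq2$. As $\gamma\to0$, the equation $1+\gamma h=0$ has a solution $\zeta=(-\gamma c)^{1/r}(1+o(1))$ for each choice of the $r$-th root. None of these can have positive real part. This forces $r=2$ and $c>0$, which proves \eqref{expansion}.

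It remains to exclude $r=2$ when $\lambda$ is not a root of unity. By Dirichlet's approximation theorem there are arbitrarily large $Q$ and points $z=\lambda e^{\ii\delta}$ with $z^Q=1$ and $0<|\delta|\leq2\pi/Q^2$. For large $Q$, the point $z$ is neither a pole of $H$ nor a zero of $\det(I+H_{\cI\cI}\Gamma_{\cI})$, and
\[
|\arg(-h(z))|=O(Q^{-2})<\pi/(4Q).
\]
Fix such a $z$. Give the channels outside $\cI\cup\{\alpha\}$ the gain $\eps>0$. Let $h_\eps$ be the function \eqref{h} formed with all channels other than $\alpha$. Then $h_\eps(z)\to h(z)$ as $\eps\to0$. For small $\eps$, the gain $\gamma_\alpha=-1/h_\eps(z)$ satisfies the hypothesis of Lemma \ref{lem3}(b). But it makes $S(z)+\Gamma$ singular by \eqref{factor}, a contradiction.
\end{proof}

\subsection{Unshared saturation case}

\begin{lemma}\label{lem5}
Assume (U) and fix $\lambda$ with $|\lambda|=1$. There is an actuator whose block column of $H$ has order at most $\tau(\lambda)$ at $\lambda$.
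\end{lemma}

\begin{proof}
Write $\tau=\tau(\lambda)$ and $\ord=\ord_\lambda$. By \eqref{factor}, Lemma \ref{lem4} and induction on $|\cI|$,
\[
\ord\det(I+H_{\cI\cI}\Gamma_{\cI})\leq\tau|\cI|
\]
for every set $\cI$ of channels and every positive diagonal $\Gamma_{\cI}$. This determinant is a polynomial in the gains, and $\det H_{\cI\cI}$ is one of its coefficients. By interpolation,
\begin{equation}\label{minor}
\ord\det H_{\cI\cI}\leq\tau|\cI|.
\end{equation}

Draw an edge $\beta\to\alpha$ between channels when $\ord H_{\alpha\beta}>\tau$. We claim that this graph has no cycle and no loop. Otherwise let $\cI$ be the node set of a shortest one. Then each column of $H_{\cI\cI}$ has exactly one entry of order larger than $\tau$, namely the entry on the cycle. The product of these entries has larger order than every other term of $\det H_{\cI\cI}$, and its order exceeds $\tau|\cI|$. This contradicts \eqref{minor}. The claim holds in all orthonormal bases of the actuators.

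Suppose now that the lemma is false. Draw an edge $k\to k'$ between actuators when the block $H_{k'k}$ has order larger than $\tau$. Every actuator has an outgoing edge, so there is a cycle through distinct actuators.

If its length is at least two, then for generic real unit vectors $v_k$ every $v_{k'}\T H_{k'k}v_k$ on the cycle has order larger than $\tau$. Taking the $v_k$ as basis vectors gives a cycle of channels. If its length is one, let $E\neq0$ be the leading Laurent coefficient of the diagonal block. Either $v\T Ev\neq0$ for a real unit vector $v$, which gives a loop, or $E=-E\T$, and a nonzero entry gives a cycle of two channels. Each case contradicts the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Stabilizability and detectability were shown above. Fix $\lambda$ with $|\lambda|\geq1$. Suppose that the numbers $1,\ldots,k-1$ have been assigned, and let $\cJ$ be the set of remaining actuators. Apply Lemma \ref{lem5} to $S_{\cJ}$, or Lemma \ref{lem4} if $|\lambda|>1$. Some actuator in $\cJ$ has a block column of $S_{\cJ}^{-1}$ of order at most $\tau(\lambda)$ at $\lambda$. Give it the number $k$.

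Let $P$ be the quotient map onto $\R^n/\cR_{k-1}$. Then $P(zI-A)^{-1}B_l=0$ for $l<k$. Let $X_{\cJ}$ and $B_{\cJ}$ be the columns of $X$ and $B$ belonging to $\cJ$. From \eqref{XS} we get
\begin{equation}\label{quotient}
P(zI-A)^{-1}B_{\cJ}=PX_{\cJ}(z)S_{\cJ}(z)^{-1}.
\end{equation}
Since $X$ is stable, $P(zI-A)^{-1}B_k=(zI-A_k)^{-1}PB_k$ has order at most $\tau(\lambda)$ at $\lambda$. The pair $(A_k,PB_k)$ is controllable on $\cR_k/\cR_{k-1}$. So at an eigenvalue of $A_k$ this order equals the size of the largest Jordan block. The numbering obtained in this way is therefore admissible at $\lambda$.

If $m=1$ there is only one numbering. In the second case of the theorem, a numbering admissible at $\lambda$ is admissible at $\bar\lambda$. Every numbering is admissible at all other points, because the minimal polynomial of $A_k$ divides that of $A$. So in both cases the cascade condition holds. Sufficiency is Theorem \ref{thm1}.
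\end{proof}

\subsection{Shared saturation case}
We now need one actuator that serves at all eigenvalues simultaneously. This is where the arbitrary size of the network is used: different agents can oscillate at different frequencies.

\begin{lemma}\label{lem6}
Assume (P). Let $\cJ$ be a nonempty set of actuators, and let $H_{\cJ}$ be the corresponding principal submatrix of $H$. Suppose that $Z_Q=\{z:z^Q=-1\}$ contains no pole of $H$. Then there are numbers $c_{kl}\geq0$, not all zero, such that
\[
M_k(z)=\sum_{l=1}^{2Q-1}c_{kl}(1-z^l),\quad M=\diag\{M_kI_{p_k}\}_{k\in\cJ}
\]
satisfy
\begin{equation}\label{mult}
M(z)H_{\cJ}(z)+\big(M(z)H_{\cJ}(z)\big)^*\geq0\qquad(z\in Z_Q).
\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. For $z\in Z_Q$ and a complex vector $v=(v_k)_{k\in\cJ}$, the equations
\[
\hat d=-H(z)\hat s,\quad\hat s_k=v_k\ (k\in\cJ),\quad\hat s_k=\eps\hat d_k\ (k\notin\cJ)
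\]
have a unique solution, where the subscripts refer to actuators. It satisfies $\hat d_{\cJ}=-H^\eps(z)v$, with $H^\eps(z)\to H_{\cJ}(z)$ as $\eps\to0$. Define a real vector $G(z,v)$ by
\[
G_{kl}(z,v)=\re\big[(1-z^l)v_k^*\hat d_k\big],\quad k\in\cJ,\ 1\leq l<2Q.
\]
The finite sums of such vectors form a convex cone.

Suppose that one of these sums has only positive entries. For each of its terms, let two agents carry the real and imaginary parts of $\hat dz^t$. The stacked signals satisfy $s(t+Q)=-s(t)$ and $d(t+Q)=-d(t)$. For $k\in\cJ$, entry $(k,l)$ of the sum equals
\begin{equation}\label{normal}
d^k(t)\T\big(s^k(t)-s^k(t-l)\big)>0
\end{equation}
for every $t$. In particular, $l=Q$ gives $d^k(t)\T s^k(t)>0$. So the polyhedron
\[
\mathcal U_k=\{w:\ d^k(t)\T(w-s^k(t))\leq0\text{ for all }t\}
\]
is symmetric and has $0$ in its interior. By \eqref{normal} it contains every $s^k(t)$, and $d^k(t)$ is normal to it at $s^k(t)$. Thus $s^k(t)$ is the projection of $s^k(t)+d^k(t)$ onto $\mathcal U_k$.

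For $k\notin\cJ$ we have $s^k=\eps d^k$, and $|s^k(t)|$ is constant. There we project onto the ball of that radius, or onto the whole space if the radius is zero. This gives an oscillation, contrary to (P).

So the cone misses the open positive orthant. By separation there are $c_{kl}\geq0$ with sum one such that $\sum c_{kl}G_{kl}(z,v)\leq0$ for all $z$ and $v$. This says that $\re v^*M(z)H^\eps(z)v\geq0$. Let $\eps\to0$ along a sequence for which the $c_{kl}$ converge.
\end{proof}

\begin{lemma}\label{lem7}
Assume (P). There is an actuator whose block column of $H$ has order at most $\tau(\lambda)$ at every $\lambda$ with $|\lambda|\geq1$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem4} only $|\lambda|=1$ matters. Suppose that the lemma is false. Draw an edge $k'\to k$ when $\ord_\lambda H_{kk'}>\tau(\lambda)$ for some $\lambda$ on the unit circle. Every actuator has an outgoing edge, so there is a cycle, possibly a loop. Let $\cJ$ be its node set.

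Let $Q\to\infty$ through common multiples of the orders of those poles of $H$ that are roots of unity. Then $Z_Q$ contains no pole of $H$, and Lemma \ref{lem6} applies. Scale the coefficients so that $\max_k\sum_lc_{kl}=1$. Along a subsequence, the maximum is attained at a fixed $k$. Let $k'$ be its predecessor on the cycle. There are a channel $\alpha$ of $k$, a channel $\beta$ of $k'$, and a point $\lambda$ with
\[
r=\ord_\lambda H_{\alpha\beta}>\tau(\lambda).
\]
Here $r\geq2$, and $\alpha\neq\beta$ by Lemma \ref{lem4}. We show that $M_k$ must vanish to order $r$ at $\lambda$, and then that it cannot.

Below, $z=\lambda e^{\ii\delta}\in Z_Q$ with $|\delta|\leq\delta_0$. The small number $\delta_0$ and all implied constants are independent of $Q$.

\emph{Step 1: the diagonal entries.} Both $M_k(z)$ and $M_{k'}(z)$ lie in the disc $\{\mu:|1-\mu|\leq1\}$. On this disc, $|\mu|\leq2$ and $|\mu|^2\leq2\re\mu$. Apply \eqref{expansion} to $H_{\beta\beta}$ and use \eqref{mult}:
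\begin{equation}\label{diagonal}
0\leq\re(M_{k'}H_{\beta\beta})\leq-\frac{c|M_{k'}|^2}{2\delta^2}+O\Big(\frac{|M_{k'}|}{|\delta|}\Big).
\end{equation}
The same holds for $M_k$ and $H_{\alpha\alpha}$, with its own $c\geq0$. Hence
\begin{equation}\label{product}
\re(M_kH_{\alpha\alpha})\,\re(M_{k'}H_{\beta\beta})=O(|M_k|\delta^{-2}).
\end{equation}

\emph{Step 2: the reverse entry.} Use \eqref{h} with $\cI=\{\beta\}$ and unit gain. Then
\[
H_{\alpha\beta}H_{\beta\alpha}=(H_{\alpha\alpha}-h)(1+H_{\beta\beta}).
\]
The first factor on the right has order at most $\tau(\lambda)\leq r-1$. So
\[
\ord_\lambda H_{\beta\alpha}\leq\ord_\lambda(1+H_{\beta\beta})-1.
\]
If $H_{\beta\beta}$ has no double pole at $\lambda$, then $H_{\beta\alpha}$ is bounded near $\lambda$. If it has one, then $H_{\beta\alpha}=O(|\delta|^{-1})$, and \eqref{diagonal} with $c>0$ gives $M_{k'}=O(|\delta|)$. In both cases,
\begin{equation}\label{reverse}
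M_{k'}H_{\beta\alpha}=O(1).
\end{equation}

\emph{Step 3: an upper bound for $M_k$.} The principal minor of \eqref{mult} for $\alpha,\beta$ gives
\[
\big|M_kH_{\alpha\beta}+\overline{M_{k'}H_{\beta\alpha}}\big|^2
\leq4\re(M_kH_{\alpha\alpha})\re(M_{k'}H_{\beta\beta}).
\]
With \eqref{product} and \eqref{reverse}, this yields
\[
|M_k||\delta|^{-r}=O\big(1+|M_k|^{1/2}|\delta|^{-1}\big).
\]
Hence $|M_k|=O(|\delta|^r+|\delta|^{2r-2})$. Since $r\geq2$, there is a constant $c_1$ with
\begin{equation}\label{upper}
|M_k(\lambda e^{\ii\delta})|\leq c_1|\delta|^r.
\end{equation}

\emph{Step 4: a lower bound for $M_k$.} On $Z_Q$, each power $z^l$ with $1\leq l<2Q$ equals $\varsigma z^j$, where $\varsigma=\pm1$, $|j|\leq Q/2$ and $(\varsigma,j)\neq(1,0)$. Thus
\begin{equation}\label{real}
\re M_k(z)=\sum_{\varsigma,j}b_{\varsigma j}\big(1-\re\varsigma z^j\big),
\end{equation}
with weights $b_{\varsigma j}\geq0$ that depend on $Q$ and have sum one. All terms are nonnegative.

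Fix $\delta_1\in(0,\delta_0]$ with $c_1\delta_1^r\leq1/4$. For large $Q$ the arc $|\delta|\leq\delta_1$ contains at least $\delta_1Q/4$ points of $Z_Q$. For $j\neq0$ the sum of $z^j$ over these points is geometric, and its modulus is at most $1/|\sin(\pi j/Q)|\leq Q/(2|j|)$. So the mean of $z^j$ has modulus at most $1/2$ when $|j|\geq4/\delta_1$.

Average \eqref{real} over these points and use \eqref{upper}. The pairs with $|j|\geq4/\delta_1$ then have total weight at most $1/2$. The other pairs form a finite set that is independent of $Q$. So along a further subsequence, one fixed pair $(\varsigma,j)\neq(1,0)$ has weight at least some $b>0$. The sets $Z_Q$ become dense in the circle, so \eqref{upper} and \eqref{real} give
\[
\tfrac b2\,\big|1-\varsigma\lambda^je^{\ii j\delta}\big|^2\leq c_1|\delta|^r
\quad\text{for all }|\delta|<\delta_0.
\]
At $\delta=0$ we get $\varsigma\lambda^j=1$. Therefore $j\neq0$ and $\lambda$ is a root of unity, so $r\geq3$. But the left-hand side is asymptotic to $bj^2\delta^2/2$ as $\delta\to0$. This is a contradiction.
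\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Sufficiency is Theorem \ref{thm1}. For necessity, we have already shown stabilizability, detectability, and property (P) for every $S_{\cJ}$. Number the actuators as in the proof of Theorem \ref{thm3}, using Lemma \ref{lem7} for $S_{\cJ}$ in place of Lemma \ref{lem5}. The choice of actuator $k$ no longer depends on $\lambda$. By \eqref{quotient}, the Jordan blocks of $A_k$ at every $\lambda$ with $|\lambda|\geq1$ have size at most $\tau(\lambda)$. This is the cascade condition.
\end{proof}

\section{Examples}
Three agent models show the roles of actuator placement, of arithmetic, and of the common numbering. In each of them $C=I$. We write $e_j$ for the $j$-th unit vector and $J_n(\lambda)$ for the upper triangular Jordan block of size $n$.

\subsection*{\bf Case I: a chain of integrators}
Let $A=J_n(1)$ and $B_k=e_{j_k}$, where $0=j_0<j_1<\cdots<j_m=n$. The controllable subspace of $(A,e_j)$ is spanned by $e_1,\ldots,e_j$. So for any numbering, each nonempty $A_k$ is a single Jordan block whose size is a sum of consecutive differences $j_l-j_{l-1}$. By Theorems \ref{thm2} and \ref{thm3}, each of Problems \ref{prob1} and \ref{prob2} is solvable if and only if
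\[
j_k-j_{k-1}\leq2,\qquad k=1,\ldots,m.
\]
In particular, a chain of any length with a saturated actuator at every second integrator admits a scale-free linear protocol. The case $n=2$, $m=1$ is that of \cite{source}. For $A=J_n(1)$ and arbitrary $B_k$, at least $\lceil n/2\rceil$ actuators are needed in either problem.

\subsection*{\bf Case II: two oscillators in resonance}
Let $R_\vartheta$ be the planar rotation by $\vartheta\in(0,\pi)$, and let
\[
A=\begin{pmatrix}R_\vartheta&I\\0&R_\vartheta\end{pmatrix},\qquad B=e_4.
\]
This controllable pair is the discrete-time counterpart of the complex double integrator of \cite{chitour}. Each of Problems \ref{prob1} and \ref{prob2} is solvable if and only if $\vartheta/\pi$ is rational.

\subsection*{\bf Case III: two incompatible cascades}
Let
\[
A=\begin{pmatrix}J_3(1)&0\\0&J_3(-1)\end{pmatrix},\quad
B_1=\begin{pmatrix}e_3\\e_1\end{pmatrix},\quad
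B_2=\begin{pmatrix}e_1\\e_3\end{pmatrix}.
\]
At $\lambda=1$ only the numbering that starts with $B_2$ is admissible. At $\lambda=-1$ only the one that starts with $B_1$ is admissible. So Problem \ref{prob1} is solvable for each third-order subsystem alone, but not for the whole agent.

The only agents for which Problem \ref{prob2} is left undecided here are those of this kind, where every eigenvalue has an admissible numbering but no numbering is common to all of them.

\begin{thebibliography}{99}
\bibitem{source} Z. Liu, A. Saberi, and A. A. Stoorvogel, ``Scale-free linear protocol design for global regulated state synchronization of discrete-time double-integrator multi-agent systems subject to actuator saturation,'' arXiv:2210.14453, 2022.
\bibitem{teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems \& Control Letters}, vol. 18, pp. 165--171, 1992.
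\bibitem{yss} Y. Yang, E. D. Sontag, and H. J. Sussmann, ``Global stabilization of linear discrete-time systems with bounded feedback,'' \emph{Systems \& Control Letters}, vol. 30, 1997.
\bibitem{fuller} A. T. Fuller, ``In-the-large stability of relay and saturating control systems with linear controllers,'' \emph{Int. J. Control}, vol. 10, 1969.
\bibitem{sy} H. J. Sussmann and Y. Yang, ``On the stabilizability of multiple integrators by means of bounded feedback controls,'' in \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991.
\bibitem{tyan} F. Tyan and D. S. Bernstein, ``Global stabilization of systems containing a double integrator using a saturated linear controller,'' \emph{Int. J. Robust Nonlinear Control}, vol. 9, pp. 1143--1156, 1999.
\bibitem{issues} T. Yang, A. A. Stoorvogel, and A. Saberi, ``Issues on global stabilization of linear systems subject to actuator saturation,'' in \emph{Proc. 18th IFAC World Congress}, 2011.
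\bibitem{chitour} Y. Chitour, ``Stabilisation of the complex double integrator by means of a saturated linear feedback,'' arXiv:2104.06302, 2021.
\bibitem{ymdj} T. Yang, Z. Meng, D. V. Dimarogonas, and K. H. Johansson, ``Global consensus for discrete-time multi-agent systems with input saturation constraints,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{ijrnc} Z. Liu, A. Saberi, and A. A. Stoorvogel, ``Scale-free collaborative protocols for global regulated state synchronization of discrete-time homogeneous networks of non-introspective agents in presence of input saturation,'' \emph{Int. J. Robust Nonlinear Control}, vol. 32, 2022.
\bibitem{observer} Z. Liu, D. Nojavanzadeh, A. Saberi, and A. A. Stoorvogel, ``Scale-free linear observer-based protocol design for global regulated state synchronization of homogeneous multi-agent systems with non-introspective agents subject to input saturation,'' arXiv:2004.13479, 2020.
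\bibitem{zf} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{wb} J. C. Willems and R. W. Brockett, ``Some new rearrangement inequalities having application in stability analysis,'' \emph{IEEE Trans. Automatic Control}, vol. 13, 1968.
\bibitem{sc} P. Seiler and J. Carrasco, ``Construction of periodic counterexamples to the discrete-time Kalman conjecture,'' arXiv:2009.02468, 2020.
\bibitem{zch} J. Zhang, J. Carrasco, and W. P. Heath, ``Duality bounds for discrete-time Zames--Falb multipliers,'' arXiv:2008.11975, 2020.
\bibitem{ks} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992, 2022.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
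\end{thebibliography}

\end{document}
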